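# A Short Proof of the Exponential Sample-Complexity Advantage for Coherent Quantum Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum purity amplification (QPA) turns copies of a mixed state into copies of one of its eigenstates. Li, Theil, Harrow, and Chuang showed that a coherent protocol reaches infidelity $\varepsilon$ with a number of copies independent of the dimension $d$, while a protocol that measures its input needs $\Omega(d/\varepsilon)$. We give a short, self-contained proof of this separation for every nondegenerate eigenstate and every number of outputs, keeping the leading constant of the coherent bound. Both halves follow from one detailed-balance identity, with no Clebsch–Gordan coefficients, tableau combinatorics, or de Finetti theorem. The bounds also improve: the uniform coherent constant falls from 136 to 26, and the incoherent bound gains a factor of two.

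---

QPA is the task of extracting an eigenstate from several copies of an unknown mixed state. A coherent protocol may apply any channel to the copies. An incoherent protocol must measure them, jointly if it wishes, and prepare its output from the outcome. The main theorem of Li, Theil, Harrow, and Chuang [1] is that this restriction multiplies the sample complexity by a factor exponential in the number of qubits per copy.

Both halves of their proof rest on a companion paper [2]. The coherent half expresses the fidelity in each symmetry sector through Clebsch–Gordan coefficients, estimates it with a theory of generalized Young diagrams, and averages using concentration bounds for random diagrams. The incoherent half bounds the one-site fidelity of optimal many-output protocols and passes to infinitely many outputs with a de Finetti theorem.

A fact about ordinary matrices suggests a shortcut. Suppose that $H$ is Hermitian and $Hv=cv$, and split the coordinates into blocks $A$ and $B$. Then

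$$\langle v_B,(c-H_{BB})v_B\rangle=\langle v_B,H_{BA}v_A\rangle. \tag{1}$$

If $c$ lies far above the spectrum of $H_{BB}$ and the right side is bounded, then $v_B$ is small, and $v$ never has to be computed. This is the mechanism of the Davis–Kahan theorem [3]. It is relevant here because Clebsch–Gordan coefficients are the components of eigenvectors of a Casimir operator.

Other dimension-independent analyses of QPA treat only the principal eigenstate and lose the leading constant [4–6]. The closest is that of Scharnhorst, Spilecki, and Wright [6]. It uses an explicit Clebsch–Gordan formula, the Robinson–Schensted–Knuth correspondence, and two estimates of O'Donnell and Wright [7]. Can the full separation be proved without these tools?

We show that it can. For the coherent bound, detailed balance evaluates the analogue of the right side of Eq. (1) exactly, and the gap on the left side is compared with a sum of independent variables. For the incoherent bound, the same identity is followed by the Cauchy–Schwarz inequality. Complete proofs are in the Supplemental Material (SM), and they use no result of Refs. [1,2,4–7].

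*Example 1: Quantum purity amplification.*— Let $d\ge2$, and let $\rho$ have spectrum $p_1\ge\dots\ge p_d$ with $D:=\min_{i\ne k}|p_k-p_i|>0$. Write $\psi_k$ for its $k$-th eigenprojector. The risk of an $n\to m$ channel $\mathcal T$ is the largest value of $1-\operatorname{Tr}[\psi_k^{\otimes m}\mathcal T(\rho^{\otimes n})]$ over states with this spectrum. Let $n^*$ and $\tilde n$ be the least numbers of copies that allow risk at most $\varepsilon\in(0,1]$, coherently and incoherently.

Theorem S2.5 gives

$$n^*\le\left\lceil\frac1{D^2}\left(\sqrt{m/\varepsilon}+3+\sqrt{1+2\ln(m/\varepsilon)}\right)^2\right\rceil\le\min\left\{\frac m{\varepsilon D^2}+R,\ \frac{26m}{\varepsilon D^2}\right\}, \tag{2}$$

where $R=6S\big(3+\sqrt{1+4\ln S}\big)+1$ and $S=\sqrt{m/\varepsilon}/D^2$. This implies Eq. (4) of Ref. [1], which has the constant 136 and a remainder of order $S\ln S$. For $k=1$, Ref. [6] obtains $12m+(2032+4m)(1-p_1)/(\varepsilon D^2)$. That bound can be better for nearly pure inputs, since Eq. (2) does not track the factor $1-p_1$.

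The protocol is not new. It is overhang removal [2], which extends Refs. [8,9], and as in Ref. [6] we give up on sectors whose overhang is too short.

Conversely, Theorem S3.2 shows that for every $n$, $m$, $k$, and spectrum, an incoherent protocol has risk at least $(d-1)/(n+2d)$. Hence

$$\tilde n\ge\frac{d-1}{\varepsilon}-2d,\qquad\text{and so}\qquad \tilde n\ge\frac d{4\varepsilon}\quad\text{for }\varepsilon\le\frac18. \tag{3}$$

For $n\ge2$ our risk bound is at least $(d-k)/[2(n+d-k)]$, so it contains Theorem S4.6 and Corollary S4.8 of Ref. [1]. Equations (2) and (3) together are the separation.

The lower-bound argument also finds the exact asymptotic constant. For a fixed nondegenerate spectrum, Keyl's measurement [10] attains it, and Corollary S3.3 recovers Eq. (3) of Ref. [1] in the form

$$\tilde n=\frac{\Gamma+o(1)}{\varepsilon},\qquad \Gamma:=\sum_{j\ne k}\frac{\max\{p_j,p_k\}}{(p_k-p_j)^2}. \tag{4}$$

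*Example 2: Density matrix exponentiation.*— In density matrix exponentiation (DME), copies of $\rho$ are used to apply $e^{-it\rho}$ to a data register. Coherently, $O(t^2/\varepsilon)$ copies suffice [11]. If the copies must be measured first, Theorem S4.1 gives

$$n\ge\sin^2(t/2)\,\frac{d-1}{\varepsilon}\qquad\text{for }0<\varepsilon\le\frac{|\sin(t/2)|}6. \tag{5}$$

This recovers Theorem S5.3 of Ref. [1] without a reduction to parameter estimation.

*A common framework.*— Take $\rho$ diagonal, put $e_{ij}=|i\rangle\langle j|$, and let $E_{ij}$ be the sum of $e_{ij}$ over the inputs. If a unitarily covariant one-output channel has output populations $q_i$, then for $p_i\neq p_j$,

$$\operatorname{Tr}\big[\rho^{\otimes n}E_{ij}\,\mathcal T^\dagger(e_{ji})\big]=\frac{p_i(q_i-q_j)}{p_i-p_j}. \tag{6}$$

An incoherent channel can sustain this correlation only by placing population of order $1/n$ on each wrong level. For the coherent protocol, Eq. (6) supplies the right side of Eq. (1). The gap on the left side is measured by the following observable.

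**Definition 1** (Block gap). Let $1\le r<d$. Decompose a representation of $U(d)$ into isotypic components of $U(r)\times U(d-r)$, and regard their highest weights $\alpha=(\alpha_1,\dots,\alpha_r)$ and $\beta=(\beta_1,\dots,\beta_{d-r})$ as observables. The *block gap* at the cut $r$ is $G_r:=\alpha_r-\beta_1$.

The ingredients have precedents. Equation (6) is an instance of the Kubo–Martin–Schwinger condition, and combining such a trace identity with a Casimir operator is the method behind Freudenthal's formula [12]. Lemma S2.3 is a sector-wise form of the first-row case of Theorem 1.13 of Ref. [7], from which we also take the idea of perturbing the spectrum to separate eigenvalues. The lower bound is a Cramér–Rao argument of right-logarithmic-derivative type [13]. Marvian used such bounds for coherence distillation, including measure-and-prepare protocols [14], and Kazi and Marvian used them for qubit purification [15].

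*Outlook.*— We have not revisited the exact sector-wise optimality results of Ref. [2], or the random-purification protocol and general entanglement-breaking limit of Ref. [1]. Our proof of the QPA separation needs none of them. Two questions remain. First, can the remainder $R$ be removed, apart from rounding? Second, can $D^{-2}$ be replaced by $\sum_{i\ne k}p_i/(p_k-p_i)^2$ at finite $n$, as asked in Ref. [6] for $k=1$?

---

# Supplemental Material

Section S1 lists the textbook facts we use and proves detailed balance. The coherent bound is proved in Section S2 and the incoherent bound in Section S3 A, which completes the main theorem. Sections S3 B and S4 add the asymptotic constant and the DME bound.

## S1. General Tools

### A. Representations of $U(d)$

The irreducible representations $(\pi_\lambda,\mathbb W^\lambda)$ are labeled by nonincreasing vectors $\lambda\in\mathbb Z^d$, with negative entries allowed. We write $\square_a$ for the $a$-th unit vector and $E_{ij}$ for the Lie-algebra action of $e_{ij}$. We use three standard facts [12].

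**(a) Schur–Weyl decomposition.** In a basis independent of $\rho$, we have $\rho^{\otimes n}=\bigoplus_\lambda\pi_\lambda(\rho)\otimes I$. The character is
$$s_\lambda(x)=\operatorname{Tr}\pi_\lambda(\operatorname{diag}x)=\det\big(x_i^{\lambda_a+d-a}\big)\Big/\prod_{i<j}(x_i-x_j).$$

**(b) Pieri rule.** The space $\mathbb W^\mu\otimes\mathbb C^d$ is the direct sum of one copy of each $\mathbb W^\nu$ with $\nu=\mu+\square_a$ nonincreasing. Let $F_{ij}$ be the generators on $\mathbb W^\mu$. Then
$$X:=\sum_{i,j}F_{ij}\otimes e_{ji}$$
acts on $\mathbb W^\nu$ as the scalar $\nu_a-a$. Indeed, the Casimir operator $\sum_{i,j}E_{ij}E_{ji}$ has the value $C(\nu)=\sum_i\nu_i(\nu_i+d+1-2i)$, and $2X=C(\nu)-C(\mu)-d$ on this summand.

**(c) Interlacing.** The labels of $U(r)\times U(d-r)$ that occur in $\mathbb W^\lambda$ satisfy $\alpha_r\le\lambda_r$ and $\beta_1\ge\lambda_{r+1}$. This follows by iterating the branching rule for $U(d-1)\subset U(d)$.

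The observables $\alpha$ and $\beta$ commute with the action of block-diagonal matrices and with every $U(r)\times U(d-r)$-invariant operator. On a subrepresentation they restrict to the corresponding observables of that subrepresentation.

### B. Detailed balance

From now on $\rho=\operatorname{diag}(p)$. When $\rho$ is invertible, put $\omega_\lambda=\pi_\lambda(\rho)/s_\lambda(p)$.

**Lemma S1.1** (Detailed balance). *Let $\omega$ be either $\rho^{\otimes n}$ or the state $\omega_\lambda$ on a copy of $\mathbb W^\lambda$ inside a larger representation. Write $\langle\cdot\rangle=\operatorname{Tr}(\omega\,\cdot)$. For every operator $Y$ on the whole space,*
$$(p_i-p_j)\langle E_{ij}Y\rangle=p_i\langle[E_{ij},Y]\rangle. \tag{S1}$$

*Proof.* On the invariant subspace carrying it, $\omega$ multiplies a vector of weight $w$ by a constant times $\prod_ap_a^{w_a}$. Since $E_{ij}$ shifts weights by $\square_i-\square_j$, we have $p_j\,\omega E_{ij}=p_i\,E_{ij}\,\omega$. Multiplying by $Y$ and taking the trace gives $p_j\langle E_{ij}Y\rangle=p_i\langle YE_{ij}\rangle$, which is Eq. (S1). ∎

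Differentiating the covariance relation of a channel gives $[E_{ij},\mathcal T^\dagger(e_{ji})]=\mathcal T^\dagger(e_{ii}-e_{jj})$. Thus Eq. (6) is the case $Y=\mathcal T^\dagger(e_{ji})$.

## S2. Coherent QPA

### A. The protocol and its sector-wise risk

The protocol measures $\lambda$ and discards the multiplicity space, which leaves $\omega_\lambda$. If $\lambda-m\square_k$ is nonincreasing, it applies the equivariant isometry
$$\mathbb W^\lambda\hookrightarrow\mathbb W^{\lambda-m\square_k}\otimes(\mathbb C^d)^{\otimes m} \tag{S2}$$
and outputs the last $m$ registers. Otherwise it outputs the maximally mixed state. The protocol does not depend on $p$. It is covariant, so it suffices to analyze diagonal $\rho$.

Let $J=\{k-1,k\}\cap\{1,\dots,d-1\}$ be the set of cuts adjacent to level $k$. An output register can err across either cut, and the corresponding projectors are
$$Q_{k-1}=\sum_{i<k}e_{ii},\qquad Q_k=\sum_{j>k}e_{jj}.$$

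**Lemma S2.1** (Gap times error). *Let $\rho$ be invertible and $\mu=\lambda-\square_k$ nonincreasing. In the state $\omega_\lambda$ on $\mathbb W^\lambda\subset\mathbb W^\mu\otimes\mathbb C^d$,*
$$\sum_{r\in J}\langle G_rQ_r\rangle\le\sum_{i\ne k}\frac{p_i}{|p_k-p_i|}\le\frac1D,$$
*where $G_r$ is the block gap of the whole tensor product and $Q_r$ acts on $\mathbb C^d$.*

*Proof.* Put $q_i=\langle I\otimes e_{ii}\rangle$ and $\chi_{ij}=\langle F_{ij}\otimes e_{ji}\rangle$. Apply Eq. (S1) with $E_{ij}=F_{ij}\otimes I+I\otimes e_{ij}$ and $Y=I\otimes e_{ji}$. It reads $(p_i-p_j)(\chi_{ij}+q_i)=p_i(q_i-q_j)$, so
$$\chi_{ij}=\chi_{ji}=\frac{p_jq_i-p_iq_j}{p_i-p_j}\qquad(p_i\ne p_j). \tag{S3}$$
By (b), $\langle Q_rX\rangle=(\lambda_k-k)\langle Q_r\rangle$. We split $Q_rX$ into the terms that stay on one side of the cut and the terms that cross it.

(I) Let $r=k$, so that $Q_kX=\sum_{j>k}\sum_iF_{ij}\otimes e_{ji}$. The terms with $i>k$ form the operator of (b) for the group $U(d-k)$, acting on the range $\mathbb W^\mu\otimes\mathbb C^{d-k}$ of $Q_k$. On the component labeled $\beta$ its eigenvalues have the form $\beta_a-a$, so it is at most $\beta_1Q_k$. For $i\le k<j$, Eq. (S3) gives $\chi_{ij}\le q_ip_j/(p_k-p_j)-q_j$. Summing and using $\sum_iq_i=1$,
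$$(\lambda_k-k)\langle Q_k\rangle\le\langle\beta_1Q_k\rangle+\sum_{j>k}\frac{p_j}{p_k-p_j}-k\langle Q_k\rangle.$$
The terms $k\langle Q_k\rangle$ cancel. By (c), the operator $\omega_\lambda(\lambda_k-\alpha_k)$ is positive semidefinite, so $\langle\alpha_kQ_k\rangle\le\lambda_k\langle Q_k\rangle$. Hence $\langle G_kQ_k\rangle\le\sum_{j>k}p_j/(p_k-p_j)$.

(II) Let $r=k-1$, so that $Q_{k-1}X=\sum_{i<k}\sum_jF_{ji}\otimes e_{ij}$. The terms with $j<k$ form the operator of (b) for $U(k-1)$, whose eigenvalues $\alpha_a-a$ are at least $\alpha_{k-1}-k$. For $i<k\le j$, Eq. (S3) gives $\chi_{ji}\ge-q_jp_i/(p_i-p_k)$. Therefore
$$(\lambda_k-k)\langle Q_{k-1}\rangle\ge\langle(\alpha_{k-1}-k)Q_{k-1}\rangle-\sum_{i<k}\frac{p_i}{p_i-p_k}.$$
At this cut, (c) gives $\lambda_k\langle Q_{k-1}\rangle\le\langle\beta_1Q_{k-1}\rangle$ in the same way. Hence $\langle G_{k-1}Q_{k-1}\rangle\le\sum_{i<k}p_i/(p_i-p_k)$. ∎

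Write $x_+=\max\{x,0\}$.

**Lemma S2.2** (All-site risk). *For every real $g\ge m$, the risk of the protocol satisfies*
$$\mathcal L\le\frac mg\Big(\frac1D+\sum_{r\in J}\operatorname{Tr}\big[\rho^{\otimes n}(g-G_r)_+\big]\Big). \tag{S4}$$

*Proof.* By continuity we may take $\rho$ invertible. It suffices to prove Eq. (S4) in each sector, with $\omega_\lambda$ in place of $\rho^{\otimes n}$, and then average over $\lambda$.

Suppose that the isometry (S2) is applied. By (b), $\mathbb W^\lambda$ occurs exactly once in its target, so the isometry is unique up to a phase. It is therefore a composition of $m$ one-box embeddings, and permuting the outputs changes it only by a phase. So every output has the marginal of Lemma S2.1, and a union bound limits the infidelity to $m\sum_{r\in J}\langle Q_r\rangle$. Since $Q_r$ commutes with $G_r$,
$$gQ_r\le G_rQ_r+(g-G_r)_+,$$
and Lemma S2.1 gives the claim.

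In the remaining sectors $k<d$, and (c) gives $G_k\le\lambda_k-\lambda_{k+1}\le m-1$. The claimed bound is then at least $m(g-m+1)/g$. This is at least 1 because $(m-1)(g-m)\ge0$. ∎

### B. Concentration of the block gap

It remains to show that $G_r$ is rarely much smaller than $nD$. We compare it with a difference of occupation numbers.

**Lemma S2.3** (Extreme rows and occupations). *Let $x_1>\dots>x_b>0$, and let $\nu$ be a label of $U(b)$. In the state proportional to $\pi_\nu(\operatorname{diag}x)$,*
$$\nu_1\le\langle E_{11}\rangle+\sum_{j>1}\frac{x_j}{x_1-x_j},\qquad \nu_b\ge\langle E_{bb}\rangle-\sum_{i<b}\frac{x_b}{x_i-x_b}.$$

*Proof.* The case $b=1$ is trivial. For $b\ge2$ and $z>0$, set
$$h(z)=z^{-\nu_1}s_\nu(z,x_2,\dots,x_b)\prod_{j>1}(1-x_j/z).$$
This function vanishes at $x_2,\dots,x_b$ and is positive for $z>x_2$. By the determinant in (a), it is a linear combination of $b$ powers of $z$, one of which is $z^0$. So $h'$ has at most $b-1$ terms, and by Descartes' rule of signs at most $b-2$ positive zeros. Rolle's theorem already places $b-2$ zeros below $x_2$. Hence $h'>0$ on $(x_2,\infty)$.

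Since $\langle E_{11}\rangle=x_1\partial_1\ln s_\nu(x)$, the inequality $x_1h'(x_1)/h(x_1)>0$ gives the first claim. The second claim is the first applied to the dual label $(-\nu_b,\dots,-\nu_1)$ and the variables $(1/x_b,\dots,1/x_1)$. ∎

**Lemma S2.4** (Multinomial comparison). *Let $1\le r<d$ and $0<\delta<p_r$. Put $p'=p-\delta\square_r+\delta\square_{r+1}$, and let $(N_1,\dots,N_d)$ be multinomial with parameters $(n,p')$. For every convex nonincreasing $\phi:\mathbb R\to\mathbb R$,*
$$\operatorname{Tr}\big[\rho^{\otimes n}\phi(G_r)\big]\le\mathbb E\,\phi(N_r-N_{r+1}-1/\delta).$$

*Proof.* By continuity we may take the $p_i$ distinct and positive. Put $\rho'=\operatorname{diag}(p')$.

(I) Single out one register, and let $G^-$ be the block gap of the other $n-1$ registers. The operators $G_r$ and $G^-$ commute with each other and with the projectors onto the two blocks of the chosen register. By (b), that register adds a box to $\alpha$ when it lies in the first block, and a box to $\beta$ when it lies in the second. So $G_r\ge G^-$ in the first case and $G_r\le G^-$ in the second. As operators on the other registers,
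$$\langle r|\phi(G_r)|r\rangle\le\phi(G^-)\le\langle r+1|\phi(G_r)|r+1\rangle.$$
Replacing $\rho$ by $\rho'$, one register at a time, therefore cannot decrease the expectation of $\phi(G_r)$.

(II) In the state $\rho'^{\otimes n}$, the observables $E_{ii}$ are distributed as the $N_i$, and they commute with $(\alpha,\beta)$. Conditioned on $(\alpha,\beta)$, the state is proportional to $\pi_\alpha\otimes\pi_\beta\otimes I$ evaluated on the two blocks of $\rho'$. The entry $p'_r$ is the smallest in the first block and $p'_{r+1}$ is the largest in the second, each by a margin of at least $\delta$. Lemma S2.3 gives
$$\alpha_r\ge\mathbb E[N_r\mid\alpha,\beta]-\sum_{i<r}\frac{p_i}\delta,\qquad \beta_1\le\mathbb E[N_{r+1}\mid\alpha,\beta]+\sum_{j>r+1}\frac{p_j}\delta.$$
Thus $G_r\ge\mathbb E[N_r-N_{r+1}-1/\delta\mid\alpha,\beta]$. Apply $\phi$ and use Jensen's inequality. ∎

### C. Sample-complexity bound

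**Theorem S2.5** (Coherent sample complexity). *Let $0<\varepsilon\le1$, $y=\sqrt{m/\varepsilon}$, and $u=\sqrt{1+4\ln y}$. If $\sqrt n\,D\ge y+3+u$, then the protocol has risk at most $\varepsilon$. Consequently Eq. (2) holds.*

*Proof.* Take $g=y\sqrt n$ and $\delta=1/\sqrt n$. Since $D\le1$, we have $g\ge y^2\ge m$. For $r\in J$ we also have $\delta<D\le p_r-p_{r+1}$, so Lemmas S2.2 and S2.4 apply.

The variable $Z=(N_r-N_{r+1})/\sqrt n$ has mean at least $\sqrt nD-2\ge y+1+u$. It is a sum of $n$ independent terms in $[-n^{-1/2},n^{-1/2}]$, so Hoeffding's lemma [16] gives $\mathbb Ee^{-u(Z-\mathbb EZ)}\le e^{u^2/2}$. Since $u\ge1$, we have $x_+\le e^{ux-1}$ for all real $x$. Lemma S2.4 now yields
$$\frac{\operatorname{Tr}[\rho^{\otimes n}(g-G_r)_+]}{\sqrt n}\le\mathbb E(y+1-Z)_+\le e^{-1-u^2/2}=\frac{e^{-3/2}}{y^2}\le\frac1{4y^2}.$$
Insert this in Eq. (S4), and use $\frac1y-\frac1{y+4}\ge\frac4{5y^2}$ for $y\ge1$:
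$$\mathcal L\le\frac my\left(\frac1{y+4}+\frac1{2y^2}\right)\le\frac m{y^2}=\varepsilon.$$

This proves the first inequality of Eq. (2). For the second, $u^2\le4y-3\le(2y-1)^2$ gives $3+u\le4y$. Hence $(y+3+u)^2\le y^2+6y(3+u)\le25y^2$. Divide by $D^2$, add 1 for the ceiling, and use $1\le y\le S=y/D^2$. ∎

## S3. Incoherent QPA and Eigenstate Tomography

### A. Incoherent benchmark

An incoherent channel has the form $\mathcal T(\Sigma)=\int\operatorname{Tr}[M(dx)\Sigma]\,\sigma_x$, for a positive operator-valued measure $M$ and states $\sigma_x$. Here $\langle\cdot\rangle$ denotes expectation in $\rho^{\otimes n}$, and for a one-output channel $q_i=\langle\mathcal T^\dagger(e_{ii})\rangle$.

**Lemma S3.1** (Correlation bound). *Every incoherent one-output channel, covariant or not, satisfies for $i\ne j$*
$$\big|\langle E_{ij}\mathcal T^\dagger(e_{ji})\rangle\big|^2\le np_i\min\{q_i,q_j\}.$$

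*Proof.* Put $Y=\mathcal T^\dagger(e_{ji})$. By Cauchy–Schwarz, the left side is at most $\langle E_{ij}E_{ji}\rangle\langle Y^\dagger Y\rangle=np_i\langle Y^\dagger Y\rangle$.

A unital completely positive map $\Phi$ obeys $\Phi(A)^\dagger\Phi(A)\le\Phi(A^\dagger A)$ [17]. For $\Phi=\mathcal T^\dagger$ this gives $Y^\dagger Y\le\mathcal T^\dagger(e_{ii})$. The map $A\mapsto\mathcal T^\dagger(A^{\mathsf T})$ is also unital and completely positive, because it is the adjoint of the channel that prepares $\sigma_x^{\mathsf T}$. It sends $e_{ij}$ to $Y$, so $Y^\dagger Y\le\mathcal T^\dagger(e_{jj})$ as well. ∎

**Theorem S3.2** (Incoherent risk). *For all $n$, $m$, and $k$, and every spectrum with $D>0$, both the worst-case risk and the Haar-average risk of an incoherent protocol are at least*
$$\max\left\{\frac{d-1}{n+2d},\ \frac\Gamma{n+4\Gamma}\right\}.$$

*Proof.* Discarding all outputs but one cannot increase the infidelity, so let $m=1$. Twirling over $U(d)$ gives a covariant incoherent channel. Its risk $L=1-q_k=\sum_{j\ne k}q_j$ equals the average risk of the original channel, which is at most the worst-case risk.

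Fix $j\ne k$. Apply Eq. (6) and Lemma S3.1 to the levels $j$ and $k$, ordered so that the larger eigenvalue comes first. This gives
$$nq_j\ge w_j(q_k-q_j)^2,\qquad w_j:=\frac{\max\{p_j,p_k\}}{(p_k-p_j)^2}\ge1.$$
From $x^2\ge2x-1$ we have $(q_k-q_j)^2\ge1-2L-2q_j$. Replacing $w_j$ by 1 and summing over $j$ gives $nL\ge d-1-2dL$. Keeping $w_j$ and using $q_j\le L$ gives $nL\ge\Gamma(1-4L)$. Solving for $L$ gives the two bounds. ∎

### B. Optimal asymptotic risk

**Corollary S3.3** (Eigenstate tomography). *Fix $p_1>\dots>p_d\ge0$ and $m=1$. As $n\to\infty$, the optimal incoherent risk is $(\Gamma+o(1))/n$.*

*Proof.* Theorem S3.2 is the lower bound. For the upper bound we use Keyl's measurement [10]. It measures $\lambda$ and then the covariant family $\pi_\lambda(U)|v\rangle$, where $v$ is a highest-weight vector. On outcome $U$ we prepare $U|k\rangle$. Given $\lambda$, the density of $U$ is proportional to $\prod_{a<d}M_a^{\lambda_a-\lambda_{a+1}}$, where $M_a$ is the $a$-th leading principal minor of $U^\dagger\rho U$ [10].

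By Cauchy–Binet, $M_a$ is the average of $\prod_{i\in I}p_i$ over $a$-element sets $I$, with weights $|\det U_{I,\{1,\dots,a\}}|^2$. So for strictly decreasing $\lambda$, the density is maximal exactly at diagonal $U$. Modulo diagonal unitaries, write $U=e^A$ near the maximum, with $A$ anti-Hermitian and off-diagonal. The same formula shows that the log-density is a constant plus
$$-\sum_{i<j}(\lambda_i-\lambda_j)(1-p_j/p_i)|A_{ij}|^2+O(n\|A\|^3).$$
The infidelity is $\sum_{j\ne k}|A_{jk}|^2+O(\|A\|^3)$. Laplace's method, uniformly for $\lambda/n$ in a small neighborhood of $p$, gives the conditional risk
$$(1+o(1))\sum_{j\ne k}\frac{\max\{p_j,p_k\}}{(\lambda_k-\lambda_j)(p_k-p_j)}.$$
The probability that $\lambda/n$ lies outside a fixed neighborhood of $p$ is exponentially small in $n$ [18]. Shrinking the neighborhood completes the proof. ∎

## S4. DME

A partially coherent protocol has the form $\mathcal T(\Sigma\otimes\sigma)=\int\operatorname{Tr}[M(dx)\Sigma]\,\mathcal N_x(\sigma)$, where each $\mathcal N_x$ is a channel on the data register.

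**Theorem S4.1** (Partially coherent DME). *Suppose that, for all states $\rho$ and $\sigma$, the output $\mathcal T(\rho^{\otimes n}\otimes\sigma)$ is within trace distance $\varepsilon$ of $e^{-it\rho}\sigma e^{it\rho}$. Then*
$$n\varepsilon\ge(d-1)\big(2|\sin(t/2)|-6\varepsilon\big)_+^2.$$

*Proof.* Twirling all registers jointly preserves the form of $\mathcal T$ and, by convexity, the error bound. So we may take $\mathcal T$ covariant. Choose $\rho=\sigma=e_{11}$. The ideal output is $e_{11}$, so the output populations satisfy $\sum_{j>1}q_j\le\varepsilon$.

Fix $j>1$ and put $Y=\mathcal T^\dagger(e_{j1})$. Equation (6), applied to all $n+1$ inputs, reads
$$\langle E^{\rm prog}_{1j}Y\rangle+\operatorname{Tr}\big[e_{j1}\mathcal T(\rho^{\otimes n}\otimes e_{1j})\big]=q_1-q_j,$$
where $E_{1j}^{\rm prog}$ acts on the $n$ program copies. The right side is within $2\varepsilon$ of 1. The second term on the left is within $4\varepsilon$ of its ideal value $e^{-it}$, because polarization writes $e_{1j}$ as a combination of four pure states with coefficients of modulus $1/2$. Hence
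$$|\langle E^{\rm prog}_{1j}Y\rangle|\ge|1-e^{-it}|-6\varepsilon=2|\sin(t/2)|-6\varepsilon.$$
Lemma S3.1, applied to the incoherent channel $\mathcal T(\,\cdot\otimes e_{11})$, bounds the square of the left side by $nq_j$. Summing over $j>1$ proves the theorem, and Eq. (5) follows. ∎
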